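# Extremum Seeking (ES) Can Run Any Stable Optimizer on Two Time Scales, at the Price of One Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer that is nonlinear in the derivatives of the cost, such as RMSprop or the Newton flow, is usually made model-free by a filter tuned to run slower than the dither and faster than the optimizer. McNamee, Nili Ahmadabadi, and Krstić showed that an extremum seeking controller (ESC) without this intermediate time scale is practically stable if its model-based limit is globally asymptotically stable (GAS). In their approach the limit is derived rather than prescribed. We determine exactly which limits occur, and neither of the optimizers above is among them. We then show that every continuous optimizer can nevertheless be run on two time scales. For an optimizer using derivatives up to order $r$, we construct an ESC that demodulates up to order $r+1$ and whose model-based system, from every initial state, follows the optimizer exactly after a fixed time. For arbitrary positive gains, this ESC is semiglobally practically uniformly asymptotically stable (sGPUAS) on every $\mathcal C^r$ cost on which the optimizer is GAS. No growth, Lipschitz, or robustness hypothesis is needed. Under a nonlinearity condition met by these optimizers, we prove that exact execution requires the additional derivative, and that execution from arbitrary initial states requires a model-based system that is not locally Lipschitz.

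## 1. Introduction

Extremum seeking minimizes an unknown cost $J(\theta)$ by adding a fast dither to the parameter and correlating the measured cost with known signals. Its local stability theory goes back to [2] and its semiglobal theory to [3]. Both treat gradient schemes, in which the demodulated signal enters linearly. A system designer often wants something else: a normalized or clipped update, an adaptive gradient method, a Newton step, or convergence in fixed time.

The general recipe for such optimizers [4, 5, 6] passes the demodulated signals through a low-pass filter and feeds the result to the optimizer. The filter must be much slower than the dither and much faster than the optimizer, by factors that depend on the unknown cost. McNamee, Nili Ahmadabadi, and Krstić [1] argue that this intermediate time scale burdens both tuning and speed. They prove that an ESC with only two time scales is sGPUAS when its small-amplitude limit, the *model-based ESC*, is GAS.

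In their approach, the designer writes down a model-free law and accepts the optimizer that comes out. For example, the two-time-scale RMSprop controller of [7] has a limit that is not RMSprop. Its authors attribute this to the lack of a direct estimate of the squared gradient, and they build a Lyapunov function for the system they obtain. Two questions remain. Which optimizers can come out? If the desired one cannot, is the intermediate time scale unavoidable? We answer both for static maps.

*Relation to prior work:* Several of our ingredients are known. Feeding forward the velocity of a moving target is the idea of prediction-correction methods [8]. Picallo, Bolognani, and Dörfler [9] use it in place of singular perturbation for smooth systems with known models, obtaining local stability and, under contraction hypotheses, global stability. Haring and Johansen [10] use curvature information in the gradient observer of an ESC. Our injection terms belong to Moreno's generalized super-twisting family [11], with a higher power added for fixed-time convergence as in [12]. Demodulators of arbitrary order are studied in [13]. Williams [14] matches the demodulator to rationally independent dither rates so that the average is exactly the gradient of a smoothed cost, and Lemma 1 extends his identity to higher derivatives. The proof of Theorem 1 uses a locality argument in the manner of Peetre [15] and the fact that superpositions of ridge functions obey differential equations [16, 17]. To our knowledge, the classification, the impossibility results, and the braking law that makes the construction global for arbitrary optimizers are new.

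Two other kinds of design avoid an intermediate filter. Moving averages and sampled finite differences [18, 19] estimate derivatives on the dither time scale. Proposition 1 shows that such fast memory cannot produce a nonlinear dependence on the cost unless rejection of nonresonant disturbances is given up. Lie bracket designs, such as the RMSprop controllers of [20], have vector fields that grow with the dither rate. Our negative results do not cover them.

*Main Contribution:* Theorem 1 lists all model-based ESCs. Theorem 2, the central result, removes the intermediate time scale for every continuous optimizer: stability of the optimizer itself is all that has to be checked, and the controller reproduces its trajectories. Theorem 3 shows that the two unusual features of the construction, an additional derivative and a non-Lipschitz limit, cannot be avoided.

*Notation:* The norm $\|\cdot\|$ is Euclidean, and $\lceil\sigma\rfloor^p=|\sigma|^p\operatorname{sgn}\sigma$. The letters $\alpha,\beta,\gamma$ in subscripts and derivatives are multi-indices, and $1_i$ is the $i$th unit multi-index. The $r$-jet of $J$ is $j^rJ(\theta)=(\partial^\alpha J(\theta))_{|\alpha|\le r}$. Convergence in $\mathcal C^q$ is compact convergence of the derivatives up to order $q$. We write
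$$\mathsf M[g]=\lim_{L\to\infty}\frac1L\int_{\tau_0}^{\tau_0+L}g(\tau)\,d\tau$$
when the limit exists uniformly in $\tau_0$. A statement holds *for small $(a,\omega^{-1})$* if there is $a^*>0$, and for each $a\in(0,a^*)$ an $\omega^*$, such that it holds for all $\omega>\omega^*$ and all initial times. Solutions need not be unique, and our statements apply to all of them. Stability definitions are in Appendix A.

## 2. Extremum Seekers and Optimizers

### 2.1 Optimizers

An *optimizer of order $r\ge1$* is a system
$$\dot x=F\big(x,j^rJ(\theta)\big),\tag{1}$$
where $\theta\in\mathbb R^n$ consists of the first $n$ components of $x$ and $F$ is any continuous function. With $g=\nabla J(\theta)$, $H=\nabla^2J(\theta)$, and $\eta>0$, three examples are
$$\dot\theta=-\frac{g}{\sqrt{\eta+\|g\|^2}},\tag{2a}$$
$$\dot\theta_i=-\frac{g_i}{\sqrt{\eta+|v_i|}},\qquad \dot v_i=g_i^2-v_i,\tag{2b}$$
$$\dot\theta=-\frac{\det H}{\eta+(\det H)^2}\operatorname{adj}(H)\,g.\tag{2c}$$
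These are normalized descent, RMSprop, and the Newton flow $-H^{-1}g$ rescaled to remain continuous at singular Hessians.

**Definition 1.** An autonomous system whose state contains $x$ *executes* (1) on $J$ *with delay $T$* if every maximal solution has a time $t_1\in[0,T]$ in its interval of existence from which on $x$ is a maximal solution of (1). It does so *with drift $\delta$* if also $\|x(t)-x(0)\|\le\delta$ on $[0,t_1]$. It executes (1) *from a set* if only initial states in that set are considered.

### 2.2 The Model-Based ESCs That Exist

A model-free ESC with two time scales has the form
$$\dot{\hat z}=G(\omega t,\hat z,y,a),\qquad y=J\big(\hat\theta+as(\omega t)\big),\tag{3}$$
where $\hat\theta$ consists of the first $n$ components of $\hat z\in\mathbb R^m$. This is the abstraction of [1] with the measurement displayed. The dither $s$ is bounded and continuous. The law $G$ depends on neither $J$ nor $\omega$. For each $a$ it is continuous, and on compact sets of $(z,y)$ it is bounded and uniformly continuous in $(z,y)$, uniformly in $\tau=\omega t$. We assume that the average vector field
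$$\bar f_J(z,a)=\mathsf M\big[G\big(\cdot,z,J(\theta+as(\cdot)),a\big)\big]\tag{4}$$
exists for every continuous $J$. The dependence of $G$ on $a$ is unrestricted.

**Definition 2.** The ESC has *order $q\ge1$* if there are vector fields $h_J$, for $J\in\mathcal C^q$, such that $\bar f_{J_j}(z_j,a_j)\to h_J(z)$ whenever $a_j\to0$, $z_j\to z$, and $J_j\to J$ in $\mathcal C^q$. The system $\dot z=h_J(z)$ is its *model-based system*.

This is the compact convergence hypothesis (A3) of [1], required uniformly over compact families of the unknown cost. An ESC of order $q$ also has every higher order.

**Theorem 1.** *A family $h_J$, $J\in\mathcal C^q$, is the model-based vector field of some ESC of order $q$ if and only if*
$$h_J(z)=\sum_{|\gamma|\le q}\partial_\xi^\gamma\Big[w_\gamma\big(z,J(\xi)\big)\Big]_{\xi=\theta},\tag{5}$$
*where each $w_\gamma:\mathbb R^m\times\mathbb R\to\mathbb R^m$ is continuous together with its first $|\gamma|$ derivatives in the last argument. If a component of $h_J$ involves no derivative of $J$ of order above $r\ge1$, then it is affine in the derivatives of order $r$.*

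Thus the rule of [1, Section 2.3], by which a demodulator acts as a derivative on any function of the state and the cost, generates every model-based ESC. None of the systems (2) is one. For instance, $g_i^2+JH_{ii}=\frac12\partial_i^2(J^2)$ can be demodulated but $g_i^2$ cannot, which confirms the observation in [7].

One might try to escape Theorem 1 by giving the controller *fast memory*. Let the third argument of $G$ be the entire past $(y(\tau-\tau'))_{\tau'\ge0}$ of the measurement in fast time, let $s$ be almost periodic, and define (4) with the state frozen as before. We require the memory to fade. That is, for fixed $z$, $a$, and $R$, the law $G$ is bounded on histories bounded by $R$, and for each $\varepsilon>0$ there is $L$ such that two such histories agreeing for $\tau'\le L$ give values within $\varepsilon$, uniformly in $\tau$.

The controller *rejects nonresonant disturbances* if for each $a$ there is a countable set $\Lambda$ such that (4) is unchanged when an almost periodic signal with no frequency in $\Lambda$ is added to $y$. The classical gradient and Newton ESCs have this property, as does the ESC constructed below.

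**Proposition 1.** *If an ESC with fast memory rejects nonresonant disturbances and has order $q$, then its model-based vector field has the form (5), with every $w_\gamma$ affine in its last argument.*

### 2.3 An ESC for an Arbitrary Optimizer

Take $s_i(\tau)=\sin(\omega_i'\tau)$ with rationally independent rates, such as $\omega_i'=2^{(i-1)/n}$. For an integer $q\ge1$, let $P$ be the probability density proportional to $\prod_i(1-\xi_i^2)^{q-1/2}$ on $[-1,1]^n$ and zero elsewhere. For $|\alpha|\le q$, define
$$m_\alpha(\tau)=(-1)^{|\alpha|}\Big[\partial^\alpha P(\xi)\prod_{i=1}^n\pi\sqrt{1-\xi_i^2}\Big]_{\xi=s(\tau)},\qquad J_a(\theta)=\int J(\theta+a\xi)P(\xi)\,d\xi.\tag{6}$$
The bracket is a polynomial in $\xi$ on the cube, so each $m_\alpha$ is a trigonometric polynomial.

**Lemma 1.** *If $J$ is continuous, then $J_a\in\mathcal C^q$ and*
$$a^{-|\alpha|}\,\mathsf M\big[m_\alpha\,J(\theta+as)\big]=\partial^\alpha J_a(\theta),\qquad|\alpha|\le q.\tag{7}$$

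*Proof.* By the Kronecker–Weyl theorem, the mean of a continuous function of $s$ is its integral against the density $\prod_i\big(\pi\sqrt{1-\xi_i^2}\big)^{-1}$. The left side of (7) therefore equals $(-a)^{-|\alpha|}\int J(\theta+a\xi)\,\partial^\alpha P(\xi)\,d\xi$, which is continuous in $\theta$. Each factor of $P$ has absolutely continuous derivatives on $\mathbb R$ up to order $q-1$. Hence $\partial^\alpha P$ is the weak derivative of $P$, and the expression equals $\partial^\alpha J_a(\theta)$. ∎

Given an optimizer of order $r$, take $q=r+1$ and put $\hat g_\alpha=a^{-|\alpha|}m_\alpha(\omega t)\,y$. Define the continuous functions
$$\psi(\sigma)=\lceil\sigma\rfloor^{2/3}+\lceil\sigma\rfloor^2,\qquad \chi(\sigma)=\tfrac23\lceil\sigma\rfloor^{1/3}+\tfrac83\lceil\sigma\rfloor^{5/3}+2\sigma^3,\tag{8}$$
which satisfy $\chi=\psi\psi'$ away from zero. The controller has the state $\hat z=(\hat x,\hat\phi,\hat\sigma)$, with one pair $(\hat\phi_\alpha,\hat\sigma_\alpha)$ for each $|\alpha|\le r$:
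$$\dot{\hat x}=u(\hat x,\hat\phi,\hat\sigma):=\frac{F(\hat x,\hat\phi)}{1+k\|\hat\sigma\|^{1/6}\|F(\hat x,\hat\phi)\|},\tag{9a}$$
$$\dot{\hat\phi}_\alpha=\sum_{i=1}^n\hat g_{\alpha+1_i}\,u_i-2\ell\,\chi(\hat\sigma_\alpha),\tag{9b}$$
$$\dot{\hat\sigma}_\alpha=\ell\big(\hat\phi_\alpha-\hat g_\alpha-3\psi(\hat\sigma_\alpha)\big).\tag{9c}$$
Pairs belonging to entries of the jet that $F$ does not use may be omitted.

The state $\hat\phi$ estimates the jet, and the sum in (9b) cancels the change of the jet caused by the motion of $\hat\theta$. This cancellation alone does not give a global result, since even an error that vanishes in finite time can make a GAS system escape to infinity. The denominator in (9a), which we call the *brake*, prevents this. It limits the speed to $k^{-1}\|\hat\sigma\|^{-1/6}$, whatever the growth of $F$. In the average system this limit is integrable over the transient, and the brake releases completely afterward.

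**Theorem 2.** *Let $F$ be any optimizer of order $r$. Let $k,\ell>0$ be arbitrary, and put $T=24/\ell$ and $\delta=24/(k\ell)$. Let $y=J(\hat\theta+as(\omega t))+d(\omega t)$, where $d$ is any bounded continuous disturbance with $\mathsf M[m_\alpha d]=0$ for $|\alpha|\le r+1$. Then the ESC (9) has the following properties.*

1. *For every continuous $J$ and every $a>0$, its average system executes (1) on $J_a$ with delay $T$ and drift $\delta$.*

2. *It has order $r+1$. For every $J\in\mathcal C^{r+1}$, its model-based system executes (1) on $J$ with delay $T$ and drift $\delta$, and is GAS to $z^*=(x^*,j^rJ(\theta^*),0)$ if and only if (1) is GAS to $x^*$.*

3. *If $J\in\mathcal C^r$ and (1) is GAS to $x^*$, then the model-free ESC is sGPUAS to $z^*$ with respect to $(a,\omega^{-1})$. Moreover, given $R,\varepsilon>0$, the following holds for small $(a,\omega^{-1})$. For every maximal solution with $\|\hat z(t_0)\|\le R$, there are $t_1\in[t_0,t_0+T]$ and a solution $x$ of (1) on $[t_1,\infty)$ with*
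$$\|x(t_1)-\hat x(t_0)\|\le\delta+\varepsilon,\qquad \sup_{t\ge t_1}\|\hat x(t)-x(t)\|\le\varepsilon.\tag{10}$$

4. *If $J$ is only continuous and (1) is GAS on $J_a$ for a given $a$, then item 3 holds at that amplitude, with $J_a$ in place of $J$ and $\omega^{-1}$ as the only small parameter.*

Stability requires neither $T$ nor $\delta$ to be small. Item 3 needs no more smoothness than the optimizer itself, although the model-based system may not exist for such a cost. The construction also covers discontinuous methods such as sign descent.

**Corollary 1.** *Let $F$ be set-valued and upper semicontinuous, with nonempty compact convex values. Let $F_a$ be a continuous function whose value at each point is a convex combination of values taken by $F$ within distance $a$ of that point; a partition of unity provides one. Then item 3 of Theorem 2 holds for the inclusion $\dot x\in F(x,j^rJ(\theta))$ and the ESC (9) built from $F_a$.*

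### 2.4 The Price of Removing the Intermediate Time Scale

**Assumption 1.** The optimizer has the following two properties.

- (N1) *Nonlinearity:* There is no point $(x,c)$, with nonzero gradient in the jet $c$, near which $F$ is affine in the entries of order $r$ when its other arguments are held fixed.
- (N2) *Mobility:* There is a smooth cost without critical points on which every maximal solution of (1) is forward complete and has unbounded $\theta$.

The optimizers (2) satisfy (N1) because they are real analytic and not affine in their highest derivatives (for (2c), whenever $g\ne0$). For (N2), take $J=\theta_1$ in (2a) and (2b), and $J=\sum_i\exp\theta_i$ in (2c).

**Theorem 3.** *Let an optimizer of order $r$ satisfy Assumption 1. Consider ESCs of the form (3), and ESCs with fast memory that reject nonresonant disturbances, with any finite number of states.*

1. *No such ESC of order $r$ has a model-based system that executes (1) on all smooth costs with a common delay, even from a single prescribed initial state.*

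2. *No such ESC of any order has a model-based system that, on all polynomial costs, is locally Lipschitz and executes (1) from a common nonempty open set.*

The open set in item 2 matters. Let $\Gamma$ be smooth and nondecreasing, with $\Gamma(b)=0$ for $b\le\frac14$ and $\Gamma(b)=1$ for $b\ge\frac12$. Consider
$$\dot{\hat x}=u:=\Gamma(b)F(\hat x,\hat\phi/b),\qquad \dot{\hat\phi}_\alpha=\ell(\hat g_\alpha-\hat\phi_\alpha)+b\sum_{i=1}^n\hat g_{\alpha+1_i}u_i,\qquad \dot b=\ell(1-b),\tag{11}$$
with $u=0$ for $b\le\frac14$. The division by $b$ is the bias correction of ADAM [21].

**Proposition 2.** *Let $F$ be locally Lipschitz, $J\in\mathcal C^{r+1}$, and (1) GAS. Let $\ell>0$ be arbitrary, and start (11) from $\hat\phi=0$, $b=0$. Then its model-based system traces the solution of (1) through $x(0)$, at full speed once $t\ge\ell^{-1}\ln2$. Given $R,\varepsilon>0$, for small $(a,\omega^{-1})$ every model-free solution so initialized with $\|\hat x(t_0)\|\le R$ has $\hat x$ within $\varepsilon$ of such a trajectory for all time.*

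With this initialization, a filter much slower than the optimizer therefore suffices.

## 3. Motivating Example

Consider the momentum method with a clipped gradient,
$$\dot\theta=v,\qquad\dot v=-v-\tanh J'(\theta),\tag{12}$$
on a scalar cost $J\in\mathcal C^1$ with $\theta J'(\theta)>0$ for $\theta\ne0$. The function
$$V=\tfrac12v^2+\tfrac12(\theta+v)^2+2\int_0^\theta\tanh J'(\xi)\,d\xi$$
satisfies $\dot V=-v^2-\theta\tanh J'(\theta)$, so (12) is GAS on every such cost.

A first attempt at a model-free version replaces $J'$ by $\frac2a\sin(\omega t)\,y$. Wherever $J(\theta)\ne0$, the average of the clipped term tends to $\mathsf M[\operatorname{sgn}(J(\theta)\sin\tau)]=0$ as $a\to0$, and the gradient is lost. By Theorem 1, no other dither, demodulator, or nonlinearity has (12) as its limit.

A second attempt feeds (12) from a filter whose model-based form is $\dot\phi=\ell(J'(\theta)-\phi)$. For $J=\frac12H\theta^2$, the linearization has the characteristic polynomial
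$$\lambda^3+(1+\ell)\lambda^2+\ell\lambda+\ell H,$$
which has unstable roots when $H>1+\ell$. Every fixed $\ell$ fails on some quadratic cost, so $\ell^{-1}$ becomes a third small parameter.

For this optimizer, (6) gives $m_1=2\sin\tau+2\sin3\tau$ and $m_2=-8\cos2\tau$. The controller (9) is
$$\dot{\hat\theta}=B\hat v,\qquad \dot{\hat v}=-B(\hat v+\tanh\hat\phi),\qquad B^{-1}=1+k|\hat\sigma|^{1/6}\sqrt{\hat v^2+(\hat v+\tanh\hat\phi)^2},$$
$$\dot{\hat\phi}=-\frac8{a^2}\cos(2\omega t)\,y\,B\hat v-2\ell\chi(\hat\sigma),\qquad \dot{\hat\sigma}=\ell\Big(\hat\phi-\frac2a(\sin\omega t+\sin3\omega t)\,y-3\psi(\hat\sigma)\Big).$$
By Theorem 2, it is sGPUAS on all the costs above, for every $k,\ell>0$. The function $V$ is the only Lyapunov function required.

Item 4 can apply when the optimizer is singular on $J$ itself. The quartic $J=\theta_1^4+(\theta_1+\theta_2)^4$ of [1] has a zero Hessian at its minimizer, but
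$$J_a=J+6a^2\Big(\int\xi_1^2P\,d\xi\Big)\big(\theta_1^2+2(\theta_1+\theta_2)^2\big)+\text{const}$$
is strongly convex, has the same minimizer, and is a strict Lyapunov function for (2c). The resulting Newton ESC therefore has a GAS average system at every amplitude.

## 4. Proof of Main Results

We prove Theorem 1 and Proposition 1 first, then Theorem 2 and its variants, and finally Theorem 3. Throughout, $\kappa$ is a smooth function on $\mathbb R^n$ that equals one on the ball of radius $\frac12$ and has compact support in the open unit ball.

### 4.1 The Model-Based ESCs Are Those in (5)

For sufficiency, take $G=\sum_\gamma a^{-|\gamma|}m_\gamma(\tau)w_\gamma(z,y)$. Lemma 1, applied to the functions $w_\gamma(z,J(\cdot))\in\mathcal C^{|\gamma|}$, gives
$$\bar f_J(z,a)=\sum_{|\gamma|\le q}\int\partial^\gamma\big[w_\gamma(z,J(\cdot))\big](\theta+a\xi)\,P(\xi)\,d\xi.$$
Each derivative in the integrand is a continuous function of $z$ and $j^qJ(\theta+a\xi)$. Hence the average converges to (5) in the sense of Definition 2. Necessity takes three steps.

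#### 4.1.1 The Limit Depends Only on the Jet

Let $(z_j,J_j)\to(z,J)$, and choose $a_j\to0$ with $\|\bar f_{J_j}(z_j,a_j)-h_{J_j}(z_j)\|\le1/j$. Definition 2 then gives $h_{J_j}(z_j)\to h_J(z)$. So $h$ is jointly continuous, and the convergence to $h$ is uniform on compact sets of $(z,J)$. Since $s$ is bounded, $h_J(z)$ depends only on the restriction of $J$ to any neighborhood of $\theta$.

Suppose that $J_1$ and $J_2$ have the same $q$-jet at $\theta$. The cost
$$J_1+\kappa\big((\cdot-\theta)/\rho\big)(J_2-J_1)$$
equals $J_2$ near $\theta$. By Taylor's theorem and the Leibniz rule, it tends to $J_1$ in $\mathcal C^q$ as $\rho\to0$. Hence $h_{J_1}(z)=h_{J_2}(z)$. We can therefore write $h_J(z)=\Phi(z,j^qJ(\theta))$, and evaluation on Taylor polynomials shows that $\Phi$ is continuous.

#### 4.1.2 The Limit Satisfies a System of Ultrahyperbolic Equations

Fix $z$. Let $J_c$ be the polynomial of degree at most $2q$ with $j^{2q}J_c(\theta)=c$, and put $D_\alpha=\alpha!\,\partial/\partial c_\alpha$. For $v\in\mathbb R^n$, the value $J_c(\theta+v)$ is linear in $c$, and $D_\alpha J_c(\theta+v)=v^\alpha$. For smooth $W$, the function $\Psi(c)=W(J_c(\theta+v))$ therefore satisfies
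$$D_\alpha D_\beta\Psi=D_0D_{\alpha+\beta}\Psi,\qquad|\alpha|,|\beta|\le q,\tag{13}$$
because both sides equal $v^{\alpha+\beta}W''$.

In the sense of distributions, (13) is preserved by integration over a parameter and by locally bounded pointwise limits. It thus holds for continuous $W$, then for $c\mapsto\bar f_{J_c}(z,a)$, and finally for $\Phi(z,\cdot)$. For the last function, $D_\gamma\Phi=0$ whenever $|\gamma|>q$.

Suppose that on some open set of jets a component of $\Phi(z,\cdot)$ does not depend on the entries of order above $r\ge1$. For $|\alpha|=|\beta|=r$, the right side of (13) vanishes there, so this component is locally affine in the entries of order $r$. This proves the last assertion of Theorem 1, in a local form that we use again in Section 4.5.

#### 4.1.3 The Continuous Solutions Have the Form (5)

Write $c=(y,c')$, where $y=c_0$. Iterating (13) gives
$$D_{\alpha_1}\cdots D_{\alpha_j}\Phi=\partial_y^{\,j-1}D_{\alpha_1+\dots+\alpha_j}\Phi.\tag{14}$$
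If all $\alpha_i$ are nonzero and $j=q+1$, the right side vanishes. Mollifying in $c$ and passing to the limit shows that $\Phi$ is a polynomial of degree at most $q$ in $c'$. Its coefficients are fixed linear combinations of its values at finitely many $c'$, so they are continuous in $(z,y)$.

For $1\le|\gamma|\le q$, let $A_\gamma(z,y)=D_\gamma\Phi(z,y,0)$. Comparing constant terms in $c'$ in (14) gives
$$D_{\alpha_1}\cdots D_{\alpha_j}\Phi(z,y,0)=\partial_y^{\,j-1}A_\gamma(z,y)$$
whenever $\gamma=\alpha_1+\dots+\alpha_j$ with nonzero parts. Such a splitting exists for every $j\le|\gamma|$, and the left side is continuous. Hence
$$w_\gamma(z,y)=\frac1{\gamma!}\int_0^yA_\gamma(z,y')\,dy'$$
has $|\gamma|$ continuous derivatives in $y$. With $w_0=\Phi(z,y,0)$, Taylor's formula in $c'$ reads
$$\Phi=w_0+\sum_{1\le|\gamma|\le q}\gamma!\sum_{j=1}^{|\gamma|}\frac{\partial_y^jw_\gamma}{j!}\sum_{\substack{\alpha_1+\dots+\alpha_j=\gamma\\ \alpha_i\ne0}}\ \prod_{i=1}^j\frac{c_{\alpha_i}}{\alpha_i!}.$$
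By Faà di Bruno's formula, this is (5). Theorem 1 is proved. ∎

**Remark 1.** The uniformity in $J$ in Definition 2 is not what excludes (2). Suppose only that $\bar f_J(z,a)\to\Phi(z,j^qJ(\theta))$ for each polynomial $J$, with $\Phi$ smooth in the jet. The continuous functions $c\mapsto\bar f_{J_c}(z,1/j)$ converge pointwise, so by Baire's theorem they are locally uniformly bounded on a dense open set. Dominated convergence gives (13) there, and continuity gives it everywhere.

### 4.2 Fast Memory Adds No Disturbance-Rejecting Limits

Fix $z$, $a$, two costs $J_1,J_2$, and $\varepsilon\in(0,\frac14)$. The signals $y_i(\tau)=J_i(\theta+as(\tau))$ are almost periodic. Let $p:\mathbb R\to[-1,1]$ be continuous, of period one and mean zero, with $p=1$ on $[\varepsilon,\frac12-\varepsilon]$ and $p=-1$ on $[\frac12+\varepsilon,1-\varepsilon]$. Put
$$d(\tau)=\tfrac12\big(y_1(\tau)-y_2(\tau)\big)\,p(\tau/\Pi).$$
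Each frequency of $d$ has the form $\lambda+2\pi j/\Pi$, where $\lambda$ is a frequency of $y_1-y_2$ and $j$ is a nonzero integer. For all but countably many $\Pi$, none lies in $\Lambda$.

Add $d$ to the measurement of the cost $(J_1+J_2)/2$. The result is at each instant a convex combination of $y_1$ and $y_2$. In each period $\Pi$, it equals $y_1$ on one interval of length $(\frac12-2\varepsilon)\Pi$ and $y_2$ on another. After the first $L$ time units of such an interval, fading memory puts $G$ within $\varepsilon$ of its undisturbed value for $J_i$. For large $\Pi$, the mean of that value over the interval is within $\varepsilon$ of $\bar f_{J_i}$. Since $d$ is rejected,
$$\bar f_{(J_1+J_2)/2}=\tfrac12\big(\bar f_{J_1}+\bar f_{J_2}\big)+O(\varepsilon+L/\Pi).$$
Letting $\Pi\to\infty$ and then $\varepsilon\to0$ removes the error term.

Section 4.1.1 applies unchanged and gives a continuous $\Phi$. It preserves midpoints in the jet, so it is affine in the jet. This proves Proposition 1. ∎

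### 4.3 The Average and Model-Based Systems Execute the Optimizer

By Lemma 1, averaging (9) replaces $\hat g_\alpha$ with $\partial^\alpha J_a(\theta)$. For $J\in\mathcal C^{r+1}$, this tends to $\partial^\alpha J(\theta)$ in the sense of Definition 2, so the ESC has order $r+1$.

Let $\tilde J=J_a$ for the average system and $\tilde J=J$ for the model-based system. In both, the sum in (9b) becomes $\frac d{dt}\partial^\alpha\tilde J(\theta)$. With $e=\phi-j^r\tilde J(\theta)$, both systems take the form
$$\dot x=u\big(x,\,e+j^r\tilde J(\theta),\,\sigma\big),\tag{15a}$$
$$\dot e_\alpha=-2\ell\chi(\sigma_\alpha),\qquad\dot\sigma_\alpha=\ell\big(e_\alpha-3\psi(\sigma_\alpha)\big).\tag{15b}$$
The planar systems (15b) involve neither the cost nor the optimizer. The cascade (15) makes sense for every $\tilde J\in\mathcal C^r$, and we study it in that generality.

#### 4.3.1 The Estimation Error Vanishes in Fixed Time

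We omit the index $\alpha$ in the next lemma.

**Lemma 2.** *The positive definite, radially unbounded function $E=|e-\psi(\sigma)|+|e-2\psi(\sigma)|$ is nonincreasing along every solution of (15b). Every maximal solution reaches the origin, and its arrival time $t_1$ satisfies*
$$\int_0^{t_1}\max\{1,|\sigma(t)|^{-1/6}\}\,dt\le\frac1\ell\min\big\{24,\ 6E(0)^{1/4}\big\}.\tag{16}$$

*Proof.* Rescale time so that $\ell=1$. Put $\zeta=\psi(\sigma)$, $p_1=e-\zeta$, and $p_2=e-2\zeta$, so that $\zeta=p_1-p_2$. Wherever $\sigma\ne0$,
$$\dot p_1=-\psi'(\sigma)p_1,\qquad\dot p_2=-2\psi'(\sigma)p_2,\qquad\psi'(\sigma)=\tfrac23|\sigma|^{-1/3}+2|\sigma|.$$
On an interval where $(e,\sigma)\ne0$, every zero of $\sigma$ has $\dot\sigma=e\ne0$. These zeros are therefore isolated, $\psi'(\sigma(t))$ is locally integrable, and $E$ is nonincreasing. It follows that solutions are bounded and cannot leave the origin.

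Let $t_1\in[0,\infty]$ be the arrival time. For $t<t_1$, put $\lambda(t)=\int_0^t\psi'(\sigma)\,dt'$. Then
$$p_j=p_j(0)\exp(-j\lambda),\qquad j=1,2.$$
Since $|\zeta|=|\sigma|^{2/3}+\sigma^2$,
$$\psi'(\sigma)^2=\tfrac49|\sigma|^{-2/3}+\tfrac83|\sigma|^{2/3}+4\sigma^2\ \ge\ \frac4{9|\zeta|}+\frac83|\zeta|\ \ge\ 1.$$
Let $\mu(\zeta)=\min\{|\zeta|^{1/4},|\zeta|^{-1/4}\}$. The preceding inequality gives $(\psi')^{-1/2}\le\sqrt{3/2}\,\mu(\zeta)$, and so
$$\max\{1,|\sigma|^{-1/6}\}\le\big(\tfrac32\psi'\big)^{1/2}\le\tfrac32\,\mu(\zeta)\,\psi'.$$
The left side of (16) is thus at most $\frac32I$, where
$$I=\int_0^\infty\mu\big(p_1(0)\exp(-\lambda)-p_2(0)\exp(-2\lambda)\big)\,d\lambda.$$

The integrand is at most $E(0)^{1/4}\exp(-\lambda/4)$, so $I\le4E(0)^{1/4}$. For a uniform bound, note that outside a $\lambda$-interval of length $\ln4$, one of $|p_1|,|p_2|$ is at least twice the other. There $|\zeta|$ is within a factor of two of the larger one, so $\mu(\zeta)\le2^{1/4}(\mu(p_1)+\mu(p_2))$. We also have $\mu\le1$ and $\int_{\mathbb R}\mu(c\exp(-j\lambda))\,d\lambda\le8/j$ for every $c$. Therefore
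$$I\le\ln4+12\cdot2^{1/4}<16.$$
This proves (16), and in particular $t_1\le24$. ∎

#### 4.3.2 The Brake Holds Until the Error Vanishes

**Lemma 3.** *For every $\tilde J\in\mathcal C^r$, the cascade (15) executes (1) on $\tilde J$ with delay $T$ and drift $\delta$. It is GAS to $(x^*,0,0)$ if and only if (1) is GAS to $x^*$ on $\tilde J$.*

*Proof.* Take a maximal solution on $[0,t_{\max})$. By Lemma 2, its error components extend to solutions of (15b) on $[0,\infty)$. Let $t_1\le T$ be the largest of their arrival times, attained at the index $\alpha$. We have $\|u\|\le k^{-1}|\sigma_\alpha|^{-1/6}$, so (16) gives
$$\|x(t)-x(0)\|\le\frac1{k\ell}\min\big\{24,\ 6E_\alpha(0)^{1/4}\big\}\tag{17}$$
for all $t\le t_1$ with $t<t_{\max}$. The solution is bounded on this interval, and hence $t_{\max}>t_1$. From $t_1$ on, $e=0$ and $\sigma=0$, so (15a) is exactly (1). This proves execution.

If (1) is GAS, it follows that every maximal solution of (15) is forward complete and converges to $(x^*,0,0)$. For initial states near that point, the errors stay small by Lemma 2, and $x$ stays near $x^*$ until $t_1$ by (17). It stays near $x^*$ afterward by the stability of (1). Thus (15) is GAS. The converse holds because every solution of (1), together with $e=\sigma=0$, solves (15). ∎

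Items 1 and 2 of Theorem 2 follow.

### 4.4 The Model-Free ESC Follows the Optimizer and Is sGPUAS

The following averaging lemma does not require uniqueness of solutions. It is proved in Appendix B.

**Lemma 4.** *For each $a>0$, let $f(\tau,Z,a)$ be continuous in $(\tau,Z)$ and have a mean $\bar f(Z,a)$. On compact sets of $Z$, let it be bounded and uniformly continuous in $Z$, uniformly in $\tau$. Let $\mathcal F$ be upper semicontinuous with nonempty compact convex values, and suppose that*
$$\operatorname{dist}\big(\bar f(Z_j,a_j),\mathcal F(Z)\big)\to0\quad\text{whenever }Z_j\to Z,\ a_j\to0.$$
*Let $K$ be a compact set with $Z^*$ in its interior. Suppose that for some $\beta\in\mathcal{KL}$, all solutions of $\dot Z\in\mathcal F(Z)$ from $K$ satisfy $\|Z(t)-Z^*\|\le\beta(\|Z(0)-Z^*\|,t)$.*

*Then, given $\varepsilon>0$, for small $(a,\omega^{-1})$ every maximal solution of $\dot{\hat Z}=f(\omega t,\hat Z,a)$ with $\hat Z(t_0)\in K$ is forward complete and satisfies $\sup_{t\ge0}\|\hat Z(t_0+t)-Z(t)\|\le\varepsilon$ for some solution $Z$ of the inclusion from $K$.*

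*Proof of Theorem 2, items 3 and 4.* Since $J_a\in\mathcal C^{r+1}$, we may use $\hat e=\hat\phi-j^rJ_a(\hat\theta)$ as a coordinate in (9). This gives (15) with $\tilde J=J_a$, except that $\sum_iR_{\alpha+1_i}u_i$ is added to $\dot e_\alpha$ and $-\ell R_\alpha$ is added to $\dot\sigma_\alpha$, where
$$R_\alpha(\tau,\theta,a)=a^{-|\alpha|}m_\alpha(\tau)\big[J(\theta+as(\tau))+d(\tau)\big]-\partial^\alpha J_a(\theta).$$
This vector field has the regularity required in Lemma 4. Each $R_\alpha$ has mean zero, so the average is exactly (15) with $\tilde J=J_a$. No derivative of order $r+1$ remains in it. For $J\in\mathcal C^r$, it therefore converges compactly to (15) with $\tilde J=J$, which is GAS by Lemma 3.

Lemma 4 now applies with any closed ball $K$ centered at $(x^*,0,0)$. For $a\le1$, a sufficiently large ball contains the images of all initial states with $\|\hat z(t_0)\|\le R$. Each model-free solution is thus uniformly close to a solution $Z$ of (15), and Lemma 3 gives (10).

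To return to the original coordinates, let $\Theta(x,e,\sigma)=(x,e+j^rJ(\theta),\sigma)$. This map is a homeomorphism of the state space, so the curves $\Theta(Z(t))$ satisfy a $\mathcal{KL}$ bound about $z^*$, say with $\beta$. Since $j^rJ_a\to j^rJ$ compactly, $\hat z$ can be made uniformly $\varepsilon$-close to such a curve. Then
$$\|\hat z(t)-z^*\|\le\beta\big(\|\hat z(t_0)-z^*\|+\varepsilon,\ t-t_0\big)+\varepsilon.$$
The function $\beta$ is uniformly continuous on $[0,c_1+1]\times[0,\infty)$. Taking $\varepsilon$ small therefore gives Definition 3 of Appendix A, which proves item 3. For item 4, apply the same argument with $a$ frozen and $\mathcal F=\{\bar f(\cdot,a)\}$. ∎

*Proof of Corollary 1.* Replace (15a), with $\tilde J=J$, by
$$\dot x\in\operatorname{co}\Big\{\frac{v}{1+k\|\sigma\|^{1/6}\|v\|}:\ v\in F\big(x,e+j^rJ(\theta)\big)\Big\}.$$
This map is upper semicontinuous with nonempty compact convex values. Its elements have norm at most $k^{-1}\|\sigma\|^{-1/6}$, and it equals $F$ when $\sigma=0$. These are the only properties of the brake used in Lemma 3. Upper semicontinuity and convexity of $F$ give $\operatorname{dist}(F_{a_j}(x_j,\phi_j),F(x,\phi))\to0$ whenever $(x_j,\phi_j,a_j)\to(x,\phi,0)$. Hence Lemma 4 applies as before. ∎

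*Proof of Proposition 2.* In the model-based system of (11), the error $e=\phi-b\,j^rJ(\theta)$ satisfies
$$\dot e=-\ell e,\qquad\dot b=\ell(1-b),\qquad\dot x=\Gamma(b)F\big(x,j^rJ(\theta)+e/b\big).$$
The initialization gives $e(0)=0$ for every cost. Hence $e\equiv0$, and $x$ solves (1) in the time $\int_0^t\Gamma(b)\,dt'$. Also, $b\ge\frac12$ once $t\ge\ell^{-1}\ln2$.

The displayed system is a locally Lipschitz cascade of asymptotically stable systems, so its equilibrium is asymptotically stable [22]. Its region of attraction contains the set $\{\|x\|\le R,\ e=0,\ b=0\}$. Let $K$ be the union of this set and a small closed ball about the equilibrium, and apply Lemma 4 in the coordinate $\hat e=\hat\phi-b\,j^rJ_a(\hat\theta)$. For small $\varepsilon$, the solution it provides starts in the part of $K$ where $b=0$. ∎

**Remark 2.** Items 2 and 3 of Theorem 2 use $u$, $\psi$, and $\chi$ only through their limits as $a\to0$. These functions can therefore be mollified at scale $a$, which makes the model-free system locally Lipschitz, as [1] requires. The proof of Theorem 2 is also unchanged for a vector of measured outputs, such as a cost and constraints, with one copy of (9b)–(9c) for each output.

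### 4.5 The Price Cannot Be Lowered

By Theorem 1 and Proposition 1, every model-based system considered in Theorem 3 has the form $\dot z=\Phi(z,j^qJ(\theta))$, where $\Phi$ is continuous and satisfies (13). Write $\Phi_x$ and $\Phi_\theta$ for its $x$ and $\theta$ components.

#### 4.5.1 The Additional Derivative Is Necessary

Suppose that $q=r$ and that (1) is executed from $z_0$ with delay $T$ on all smooth costs. We will change the cost near a point that the controller has not yet visited, on so small a ball that its state has no time to react.

Take the cost $J$ of (N2) and a maximal solution from $z_0$. It is forward complete, and the $\mathcal C^1$ function $\|\theta(t)\|^2$ is unbounded. By Sard's theorem, this function has a regular value larger than its maximum on $[0,T]$. Let $t_*>T$ be the first time that value is attained. Put $z_*=z(t_*)$, $\theta_*=\theta(t_*)$, $c_*=j^rJ(\theta_*)$, and $v=\dot\theta(t_*)$. Then $v\ne0$, and $\theta(t)\ne\theta_*$ for $t<t_*$.

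Let $Q$ be a homogeneous polynomial of degree $r$. Its jet $\Delta=j^rQ(0)$ is an arbitrary vector whose entries of order below $r$ vanish. For $\rho\le1$, define
$$J^\rho(\xi)=J(\xi)+\kappa\big((\xi-\theta_*)/\rho\big)\,Q(\xi-\theta_*).$$
Then $\|j^r(J^\rho-J)\|\le C\|\Delta\|$ everywhere, with $C$ independent of $\rho$. By continuity of $\Phi$, there is a neighborhood of $z_*$ on which, for all small $\Delta$ and all $\rho\le1$, the vector field for $J^\rho$ is uniformly bounded and
$$\big\|\Phi_\theta\big(z,j^rJ^\rho(\theta)\big)-v\big\|\le\tfrac14\|v\|.\tag{18}$$
Fix such a $\Delta$.

Let $t_\rho$ be the first time at which $\|\theta(t)-\theta_*\|=\rho$. Since $\theta_*$ was not visited before $t_*$, we have $t_\rho\to t_*$ as $\rho\to0$, and
$$\theta(t_\rho)=\theta_*-\rho\,v/\|v\|+o(\rho).$$
Up to $t_\rho$, the given solution is also a solution for $J^\rho$. Continue it as a solution $\tilde z$ for $J^\rho$. For small $\rho$, it exists until $t_\rho'=t_\rho+\rho/\|v\|$ and stays within $o(1)$ of $z_*$ on $[t_\rho,t_\rho']$. By (18),
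$$\|\tilde\theta(t'_\rho)-\theta_*\|\le\rho/4+o(\rho)<\rho/2.$$
The cutoff equals one near this point, so $j^rJ^\rho(\tilde\theta(t'_\rho))\to c_*+\Delta$.

For small $\rho$ we have $t'_\rho>T$, so execution requires $\Phi_x=F$ at that time. Letting $\rho\to0$ gives
$$F(x_*,c_*+\Delta)=\Phi_x(z_*,c_*+\Delta)$$
for all small $\Delta$. The right side is affine in $\Delta$ by Section 4.1.2, and $\nabla J(\theta_*)\ne0$. This contradicts (N1) and proves item 1.

#### 4.5.2 A Locally Lipschitz System Must Be Initialized

Suppose that item 2 fails for an open set $U$ and an ESC of order $q$. We may assume $q\ge r$. Let $\mathcal P$ be the space of polynomials of degree at most $q$. Solutions are unique in both time directions, so they depend continuously on the initial state and on $J\in\mathcal P$.

For rational $t>0$, let $S_t$ be the set of pairs $(J,z_0)\in\mathcal P\times U$ whose solution exists at time $t$ and satisfies there
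$$\Phi_x\big(z,j^qJ(\theta)\big)=F\big(x,j^rJ(\theta)\big).\tag{19}$$
Each $S_t$ is relatively closed in an open set, and hence is a countable union of closed sets. By execution, the sets $S_t$ cover $\mathcal P\times U$. Baire's theorem shows that one of them has nonempty interior.

The map $(J,z_0)\mapsto(J,z(t))$ is a homeomorphism between open sets, so (19) holds on a nonempty open set of pairs $(J,z)$. Fix one such $z$. The map $J\mapsto j^qJ(\theta)$ is a linear isomorphism on $\mathcal P$, so $\Phi_x(z,\cdot)$ agrees with $F(x,\cdot)$ on a nonempty open set of $q$-jets. On this set, $\Phi_x$ does not depend on entries of order above $r$. By Section 4.1.2, $F$ is then locally affine there in the entries of order $r$. The set contains jets with nonzero gradient, which contradicts (N1). Theorem 3 is proved. ∎

## 5. Conclusions

The model-based limits of ESCs with two time scales form the class (5), which excludes normalized descent, RMSprop, and the Newton flow. Every continuous optimizer nevertheless occurs within this class as the motion on an invariant manifold that is reached in fixed time. A system designer can therefore choose the optimizer first, prove only its stability, and obtain a practically stable model-free controller with the dither amplitude and rate as the only parameters that must be tuned. Under Assumption 1, exact execution costs precisely one additional derivative.

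The results concern static maps and do not quantify $\omega^*$. The additional demodulator carries a further factor $a^{-1}$, so we do not claim that (9) needs a lower dither rate than a three-time-scale design tuned to a particular cost. Theorem 3 concerns exact execution. It does not exclude a simpler controller that reaches the same equilibrium along different trajectories.

## Appendix A. Stability Definitions

An equilibrium $Z^*$ is GAS if it is Lyapunov stable and every maximal solution is forward complete and converges to it. We use the following fact [23] for continuous vector fields and for upper semicontinuous inclusions with nonempty compact convex values. If $Z^*$ is GAS, there is $\beta\in\mathcal{KL}$ such that
$$\|Z(t)-Z^*\|\le\beta(\|Z(0)-Z^*\|,t)$$
for all solutions and all $t\ge0$. If $Z^*$ is only asymptotically stable, such a bound holds for initial states in any given compact subset of its region of attraction.

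**Definition 3** ([1, 3]). A model-free ESC is *sGPUAS* to $z^*$ with respect to $(a,\omega^{-1})$ if there is $\beta\in\mathcal{KL}$ with the following property. Given $c_1,c_2>0$, for small $(a,\omega^{-1})$ every maximal solution with $\|\hat z(t_0)-z^*\|\le c_1$ satisfies
$$\|\hat z(t)-z^*\|\le\beta\big(\|\hat z(t_0)-z^*\|,\,t-t_0\big)+c_2\qquad\text{for all }t\ge t_0.$$
For sGPUAS with respect to $\omega^{-1}$ alone, $a$ is held fixed.

## Appendix B. Proof of Lemma 4

The proof combines the compactness approach to averaging [24] with the induction over time intervals used in [1, 25].

Take $Z^*=0$ and $\varepsilon\le1$, and let $R=\max_{Z\in K}\|Z\|$. Multiply $f$ and $\mathcal F$ by a continuous, compactly supported function of $Z$ that equals one for $\|Z\|\le\beta(R,0)+2$. This does not change the solutions of the inclusion from $K$. It suffices to treat the modified system: an original solution, stopped on the boundary of this ball, extends to a modified solution, and the conclusion keeps modified solutions away from the boundary. Now $f(\cdot,\cdot,a)$ is bounded for each $a$. By compactness and the convergence hypothesis, $\bar f(\cdot,a)$ is bounded uniformly for small $a$.

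*Finite intervals.* Fix $L>0$. Let $\mathcal S_{a,\omega}$, $\mathcal S_a$, and $\mathcal S_0$ be the sets of solutions from $K$ of the time-varying system, the average system, and the inclusion, respectively. All are shifted to $[0,L]$ and compared in the uniform norm.

For fixed $a$, a sequence $Z_j\in\mathcal S_{a,\omega_j}$ with $\omega_j\to\infty$ is uniformly Lipschitz, so a subsequence converges to some $Z$. In the integral equation for $Z_j$, replace the state inside $f$ by a step function close to $Z$. The resulting error is uniformly small for large $j$. On each step, the integral of $f$ tends to that of $\bar f$, since the mean is uniform in the initial phase. Refining the step function gives $Z\in\mathcal S_a$.

A sequence $Z_j\in\mathcal S_{a_j}$ with $a_j\to0$ likewise has a subsequence converging to a Lipschitz function $Z$. Fix $t$ and $\eta'>0$. For large $j$ and all $t'$ near $t$, the velocity $\dot Z_j(t')$ lies in the closed $\eta'$-neighborhood of $\mathcal F(Z(t))$. This neighborhood is convex, so it contains the difference quotients of $Z_j$ near $t$, and hence those of $Z$. Thus $\dot Z(t)\in\mathcal F(Z(t))$ almost everywhere, and $Z\in\mathcal S_0$.

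Consequently, for each $\eta>0$ and for small $(a,\omega^{-1})$, every element of $\mathcal S_{a,\omega}$ is within $\eta$ of an element of $\mathcal S_0$.

*The infinite interval.* Choose $\eta$ so that the closed ball of radius $2\eta$ lies in $K$ and $\beta(3\eta,0)+2\eta\le\varepsilon$. Then choose $L$ with $\beta(R,L)\le\eta$. On the first interval of length $L$, the solution $\hat Z$ is within $\eta$ of some $Z\in\mathcal S_0$, so it ends with norm at most $2\eta$.

By induction, on every later interval of length $L$ it is within $\eta$ of a solution of the inclusion that starts in $K$ with norm at most $3\eta$. It therefore has norm at most $\beta(3\eta,0)+\eta$ throughout that interval and at most $2\eta$ at its end. Any continuation of the first solution $Z$ has norm at most $\eta$ after time $L$. Hence $\|\hat Z(t_0+t)-Z(t)\|\le\varepsilon$ for all $t\ge0$. ∎

## References

[1] P. McNamee, Z. Nili Ahmadabadi, M. Krstić, Extremum seeking (ES) is practically stable whenever model-based ES is stable, arXiv:2507.15713.

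[2] M. Krstić, H.-H. Wang, Stability of extremum seeking feedback for general nonlinear dynamic systems, *Automatica* 36 (2000).

[3] Y. Tan, D. Nešić, I. Mareels, On non-local stability properties of extremum seeking control, *Automatica* 42 (2006).

[4] D. Nešić, Y. Tan, W. H. Moase, C. Manzie, A unifying approach to extremum seeking: Adaptive schemes based on estimation of derivatives, *IEEE Conf. Decision and Control* (2010).

[5] J. I. Poveda, A. R. Teel, A framework for a class of hybrid extremum seeking controllers with dynamic inclusions, *Automatica* 76 (2017).

[6] J. I. Poveda, M. Krstić, Fixed-time extremum seeking, arXiv:1912.06999.

[7] P. McNamee, Z. Nili Ahmadabadi, Adaptive extremum seeking control via the RMSprop optimizer, arXiv:2409.12290.

[8] M. Fazlyab, S. Paternain, V. M. Preciado, A. Ribeiro, Prediction-correction interior-point method for time-varying convex optimization, *IEEE Trans. Automat. Control* 63 (2018).

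[9] M. Picallo, S. Bolognani, F. Dörfler, Sensitivity-conditioning: Beyond singular perturbation for control design on multiple time scales, arXiv:2101.04367.

[10] M. Haring, T. A. Johansen, On the accuracy of gradient estimation in extremum-seeking control using small perturbations, *Automatica* 95 (2018).

[11] J. A. Moreno, A linear framework for the robust stability analysis of a generalized super-twisting algorithm, *Int. Conf. Electrical Engineering, Computing Science and Automatic Control* (2009).

[12] E. Cruz-Zavala, J. A. Moreno, L. Fridman, Uniform robust exact differentiator, *IEEE Trans. Automat. Control* 56 (2011).

[13] D. James-Kavanaugh et al., Servos for local map exploration onboard nonholonomic vehicles for extremum seeking, arXiv:2509.16365.

[14] A. Williams, Multivariable extremum seeking for locally Lipschitz objectives, arXiv:2609.04401.

[15] J. Peetre, Une caractérisation abstraite des opérateurs différentiels, *Math. Scand.* 7 (1959); rectification, 8 (1960).

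[16] F. John, The ultrahyperbolic differential equation with four independent variables, *Duke Math. J.* 4 (1938).

[17] V. Ya. Lin, A. Pinkus, Fundamentality of ridge functions, *J. Approx. Theory* 75 (1993).

[18] M. Haring, N. van de Wouw, D. Nešić, Extremum-seeking control for nonlinear systems with periodic steady-state outputs, *Automatica* 49 (2013).

[19] S. Z. Khong, D. Nešić, Y. Tan, C. Manzie, Unified frameworks for sampled-data extremum seeking control: Global optimisation and multi-unit systems, *Automatica* 49 (2013).

[20] V. Grushkovskaya, C. Ebenbauer, Lie bracket approximations of RMSprop for extremum seeking control, arXiv:2609.06505.

[21] D. P. Kingma, J. Ba, Adam: A method for stochastic optimization, *Int. Conf. Learning Representations* (2015).

[22] P. Seibert, R. Suarez, Global stabilization of nonlinear cascade systems, *Systems Control Lett.* 14 (1990).

[23] A. R. Teel, L. Praly, A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions, *ESAIM Control Optim. Calc. Var.* 5 (2000).

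[24] M. A. Krasnosel'skii, S. G. Krein, On the principle of averaging in nonlinear mechanics, *Uspekhi Mat. Nauk* 10 (1955).

[25] L. Moreau, D. Aeyels, Practical stability and stabilization, *IEEE Trans. Automat. Control* 45 (2000).
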